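# About Δ/2 Vertex Filtrations Are Necessary and Sufficient to Identify Graphs of Maximum Degree Δ from the Distribution of Their Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-view topological networks describe a graph by stacking the persistence images of $K$ vertex filtrations. We ask how large $K$ must be for this description to lose nothing. We regard graphs as one-dimensional complexes, assign $K$-dimensional feature vectors to the nodes at random, and observe the exact joint distribution of the $K$ persistence diagrams and the unordered features. For graphs of maximum degree $\Delta$ and unrestricted size, we show that the number of filtrations needed to determine every graph up to isomorphism is $\Delta/2+O(\log\Delta)$. Above this range, every graph invariant is the expectation of a readout. Below it, there are non-isomorphic graphs with identical distributions, even when the filtrations also use deterministic message-passing features. These graphs are very large. They come from a general construction that turns a linear dependence among descriptors into an exact collision. The same construction shows that no proper hereditary class of patterns determines all graphs through subgraph counts.

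## 1 Introduction

Persistent homology (PH) summarizes how components and cycles appear as the nodes of a graph are inserted in the order given by a filtration function. One filtration discards most of the graph, so topological graph neural networks use several. The Tensor-view Topological Graph Neural Network (TTG-NN) of Wen, Chen and Chen [1] is built on this idea. It arranges the persistence images [2] of $K$ vertex filtrations in a $K\times Q\times P\times P$ tensor and processes them jointly, with the aim of retaining all discriminative information. Its theory bounds the regression error once the tensor is given. It leaves open what the tensor knows about the graph, and how this depends on $K$.

With centralities alone, no value of $K$ suffices, since every centrality is constant on a vertex-transitive graph and there are easy examples on which the constants agree. The standard remedy is to break symmetry with random node features and average the output [13, 14]. We therefore study the *distribution* of the persistence tensor when filtration values are assigned to nodes at random. To isolate the contribution of PH, we do not pass the random features through message-passing layers. Two graphs with the same distribution cannot be separated by any vectorization, any readout or any number of samples.

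Such pairs are hard to find. Even for $K=1$, two graphs must have the same multiset of diagrams over all $n!$ vertex orders. Counting shows that the distributions of different graphs can be *linearly dependent*, but it does not show that two of them are *equal*. We close this gap by carrying out Gaussian elimination inside a graph.

Our main contributions are as follows.

1. For graphs of maximum degree $\Delta$ and unrestricted size, the number of vertex filtrations needed for identification in distribution is $\Delta/2+O(\log\Delta)$ (Theorem 3.7). Five filtrations suffice for planar graphs. For maximum degree four, four suffice and one does not.
2. We give a construction, *tensor condensation*, which converts a linear dependence among rooted graphs into a pair of indistinguishable non-isomorphic graphs (Theorem 3.3). It does not raise the maximum degree if that degree is at least four.
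3. We show that no proper hereditary class of patterns determines all graphs through subgraph counts, even if the patterns may be arbitrarily large (Theorem 4.2).

These results concern exact distributions. We claim no useful bound on the number of samples in the positive results, and our colliding graphs are far larger than graphs met in practice.

### 1.1 Related Work

**Expressivity of Persistent Homology.** Learned filtrations were developed in [3, 4]. Immonen, Souza and Garg [5] characterize the power of color-based filtrations in dimension zero, and Ballester and Rieck [6] compare PH with the Weisfeiler–Leman hierarchy. Later work treats Euler characteristics [7] and message passing along a filtration [8]. These works compare kinds of descriptors. They do not determine how many jointly observed filtrations are needed.

**Topological Inverse Problems.** The persistent homology transform determines an embedded complex [9]. Curry, Mukherjee and Turner [10] show that the distribution of the diagram in one random direction determines a *generic embedded* complex up to rotation and reflection. This is the closest earlier result to our question. Embedded graphs in general position can be reconstructed from finitely many augmented diagrams [11, 12], with bounds that grow with the size of the graph. Our graphs have no embedding, and our threshold does not depend on their size.

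**Indistinguishable Graphs.** Our construction propagates a parity through small gadgets, an idea due to Cai, Fürer and Immerman [15]. Ivanov [16] uses a gadget admitting only even permutations to build graphs that share many vertex-deleted subgraphs. The algebraic step that we implement is Chiò's classical pivotal condensation. Markström [17] studies a related completeness question for spin models. Dvořák [18] proves that *homomorphism* counts from 2-degenerate graphs determine every graph. We show that nothing similar holds for *subgraph* counts, which are also used as graph features [19].

## 2 Preliminaries

**Persistent Homology.** Graphs are finite and simple, and we regard them as one-dimensional complexes. For $G=(V,E)$ and $f:V\to\mathbb R$, let $G_a$ be the subgraph induced by $\{v:f(v)\le a\}$. We write $\mathrm{Dg}(G,f)$ for the persistence diagrams in dimensions $0$ and $1$, including infinite bars. They carry the same information as the numbers
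$$
\begin{aligned}
\beta_0(a,b)&=\#\{\text{components of }G_b\text{ that meet }G_a\}\qquad(a\le b),\\
\beta_1(a)&=|E(G_a)|-|V(G_a)|+\beta_0(a,a).
\end{aligned}\tag{1}
$$
For $f=(f_1,\dots,f_K):V\to\mathbb R^K$, the symbol $\mathrm{Dg}(G,f)$ denotes the tuple of the $K$ results. The persistence image tensor is a function of this tuple.

For a linear order $\sigma$ on $V$, the *back-degree* $d_\sigma(v)$ is the number of neighbors of $v$ that precede it. If an injective $f$ induces $\sigma$, the Euler characteristic $\beta_0(a,a)-\beta_1(a)$ jumps by $1-d_\sigma(v)$ at $a=f(v)$. Hence $f$ and $\mathrm{Dg}(G,f)$ determine $d_\sigma$.

**Problem Setting.** We compare graphs over all assignments of filtration values to nodes.

**Definition 2.1.** Two graphs $G,G'$ on a vertex set $V$ are *$K$-equivalent*, written $G\equiv_K G'$, if for every $f:V\to\mathbb R^K$ the multisets
$$
\{\!\{\mathrm{Dg}(G,f\circ\pi):\pi\in\mathrm{Sym}(V)\}\!\}
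\quad\text{and}\quad
\{\!\{\mathrm{Dg}(G',f\circ\pi):\pi\in\mathrm{Sym}(V)\}\!\}
$$
coincide. Let $\kappa(\Delta)$ be the least $K$ such that any two $K$-equivalent graphs of maximum degree at most $\Delta$ are isomorphic.

The relation $\equiv_K$ depends only on isomorphism types, and $\equiv_{K+1}$ implies $\equiv_K$. Given i.i.d. node features $z_v\in\mathbb R^K$, define the *observation*
$$
O_K(G)=\big(\{\!\{z_v:v\in V\}\!\},\ \mathrm{Dg}(G,z)\big).
$$
Conditioning on the multiset of features shows that $K$-equivalent graphs have identically distributed observations, whatever the feature distribution.

**Star Arboricity.** A *star forest* is a disjoint union of stars. The *star arboricity* $\mathrm{st}(G)$ is the least number of star forests covering the edges of $G$. The *arboricity* $\mathrm{arb}(G)$ is defined in the same way with forests. If $G$ has maximum degree $\Delta\ge2$, then $\mathrm{arb}(G)\le\lceil(\Delta+1)/2\rceil$ by the formula of Nash-Williams [20]. Alon, McDiarmid and Reed [21] proved $\mathrm{st}(G)\le\mathrm{arb}(G)+O(\log\Delta)$. Therefore
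$$
\mathrm{st}(G)\le\Delta/2+O(\log\Delta).\tag{2}
$$
Planar graphs have star arboricity at most five [22].

## 3 Methodology: Tensor-view Equivalence of Graphs

Our argument has three components. Section 3.1 shows that one filtration can test a star forest. Section 3.2 bounds how much one filtration sees of a part of a graph. Section 3.3 turns the resulting linear dependence into a collision. Section 3.4 combines them.

### 3.1 Star Forest Readouts

For a graph $X$ on $[n]=\{1,\dots,n\}$, let $x_{uv}\in\{0,1\}$ be its adjacency entries, and let $d_\sigma(X)$ be its vector of back-degrees.

**Lemma 3.1.** For every star forest $T$ on $[n]$ there are real functions $\psi_\sigma$, indexed by the linear orders on $[n]$, such that for every graph $X$ on $[n]$,
$$
\mathbf 1[T\subseteq X]=\sum_\sigma\psi_\sigma\big(d_\sigma(X)\big).
$$

*Proof.* Let the stars have centers $c_1,\dots,c_p$ and leaf sets $\Lambda_1,\dots,\Lambda_p$. For subsets $R_i\subseteq\Lambda_i$, choose an order $\sigma_R$ as follows. List the stars one after another, with unused vertices last. Within star $i$, list $R_i$, then $c_i$, then $\Lambda_i\setminus R_i$. Then
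$$
d_{\sigma_R}(c_i)=b_i+\sum_{v\in R_i}x_{c_iv},
$$
where $b_i$ counts the neighbors of $c_i$ in earlier stars and does not depend on $R$.

We use the polarization identity
$$
\sum_{S\subseteq\Lambda}(-1)^{|\Lambda\setminus S|}\Big(b+\sum_{v\in S}y_v\Big)^{|\Lambda|}=|\Lambda|!\prod_{v\in\Lambda}y_v,
$$
which holds because the alternating sum removes every monomial that omits some $y_v$. Multiplying these identities over the stars gives
$$
\sum_R\prod_{i=1}^p\frac{(-1)^{|\Lambda_i\setminus R_i|}}{|\Lambda_i|!}\,d_{\sigma_R}(c_i)^{|\Lambda_i|}=\prod_{uv\in E(T)}x_{uv}.\qquad\square
$$

### 3.2 Local Topological Signatures

Fix a set $A$ of $s$ vertices, a subset $U\subseteq A$ of *ports*, and a linear order $\sigma$ on $A$. Let $A_i$ consist of the first $i$ vertices. For a graph $Y$ on $A$, put
$$
M=U\cup\{v\in A:d_\sigma(v)=0\}.
$$
The *signature* $\mathrm{sig}_\sigma(Y)$ consists of the vector $d_\sigma(Y)$ and, for each $i$, the partition of $M\cap A_i$ by connectivity in $Y[A_i]$.

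**Lemma 3.2.**

(a) For fixed $\sigma$ and $U$, the graphs on $A$ with maximum degree at most $D$ and independence number at most $\alpha$ have at most $(D+1)^s s^{2(|U|+\alpha)}$ signatures.

(b) Let $G$ be a graph with $A\subseteq V(G)$ in which every vertex of $A$ with a neighbor outside $A$ is a port. Let $f:V(G)\to\mathbb R$ be nondecreasing along $\sigma$. Replacing $G[A]$ by a graph with the same signature does not change $\mathrm{Dg}(G,f)$.

*Proof.* (a) There are at most $(D+1)^s$ back-degree vectors, and each determines $M$. Vertices of back-degree zero form an independent set, so $|M|\le|U|+\alpha$.

For $u\in M$, record the first index $i(u)$ at which $u$ is connected in $Y[A_{i(u)}]$ to an earlier element of $M$, together with one such element $w(u)$. If there is no such index, record a special symbol. There are at most $s^2$ possible records for each $u$. The partition at time $i$ is generated by the pairs $\{u,w(u)\}$ with $i(u)\le i$. Indeed, following these pairs from any element of a class leads to its earliest element. This gives the bound.

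(b) Put $R=(V(G)\setminus A)\cup M$. Each set $A\cap V(G_a)$ is an initial segment of $\sigma$. Every vertex of $A\setminus M$ has an earlier neighbor in $A$, so every component of $G_a$ meets $R$. Thus $\beta_0(a,b)$ is determined by $f$ and by the connectivity relation of $G_b$ restricted to $R$.

A path between vertices of $R$ splits into edges not contained in $A$ and paths inside $A$ with both ends in $M$. The former are unchanged, and the existence of the latter is recorded by the signature. So $\beta_0(a,b)$ is unchanged. The number of edges of $G_a$ inside $A$ is a sum of back-degrees, so $\beta_1(a)$ is unchanged by (1). $\square$

### 3.3 Tensor Condensation

Fix a finite set $W$ with a root $r$. A *piece* is a connected graph on $W$ in which $r$ has degree one or two. Isomorphisms of pieces are required to fix $r$.

**Blocks.** Pieces are *blocks of height $0$*. Two blocks $B,B'$ of height $j$ form a block $[B,B']$ of height $j+1$, with two distinguished vertices $p_+,p_-$ called *poles*.

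If $j=0$, take the disjoint union of the two pieces. The root of $B$ is $p_+$, and the root of $B'$ is $p_-$.

If $j\ge1$, take the disjoint union and name the old poles
$$
x_0=p_+(B),\quad x_1=p_+(B'),\quad x_2=p_-(B),\quad x_3=p_-(B').
$$
Add vertices $a_{i,\delta}$, $b_{l,\delta}$ and $p_\delta$, for $i\in\mathbb Z/4$, $l\in\mathbb Z/2$ and $\delta\in\{\pm1\}$. Add the edges
$$
x_i\,a_{i,\delta},\qquad a_{i,+}\,a_{i+1,-},\qquad a_{i,\delta}\,b_{i\bmod2,\,\delta},\qquad b_{l,\delta}\,p_\delta.\tag{3}
$$
The vertices $x_i$ and $a_{i,\delta}$ form a 12-cycle, and the two new poles represent its two orientations.

A block of height $h$ consists of a fixed frame and $N=2^h$ *slots*, each holding a piece. It is therefore specified by a string $F$ of $N$ pieces. For $h\ge2$, let $G(F)$ be this block with a path of length $|W|$ attached at $p_+$ and a path of length $|W|+1$ attached at $p_-$. All graphs $G(F)$ of height $h$ are connected and have the same vertex set.

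Roots and vertices outside the slots have degree at most four, and all other vertices keep their degrees. The 18-vertex graph (3) has no cycle of length three or four, and in it $x_i$ and $x_{i+2}$ are at distance four. Each piece meets the rest of $G(F)$ only at its root. Hence $G(F)$ has girth at least five whenever all its pieces do.

**Theorem 3.3 (Tensor condensation).** Let $\mathcal Y$ be a set of pieces and let $m\ge3$. Let $\mu_1,\dots,\mu_m\in\mathbb R^{\mathcal Y}$ be probability vectors, each supported on one isomorphism class, with the $m$ classes distinct. Suppose that $L$ is a linear map on $\mathbb R^{\mathcal Y}$ such that $L\mu_1,\dots,L\mu_m$ are linearly dependent. Put $N=2^{m-1}$.

Then there are non-isomorphic graphs $G^+,G^-$ and probability vectors $\nu^+,\nu^-$ on $\mathcal Y^N$ such that $G(F)\cong G^\pm$ for every $F$ in the support of $\nu^\pm$, and
$$
L^{\otimes N}\nu^+=L^{\otimes N}\nu^-.\tag{4}
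$$

*Proof.* **Step 1: signs.** An isomorphism of blocks of positive height is required to map poles to poles. Its *sign* is $+1$ if it preserves their labels and $-1$ if it exchanges them. Isomorphisms of pieces have sign $+1$. We claim the following.

> $(\ast)$ The isomorphisms $[B,B']\to[C,C']$ are exactly the extensions of pairs of isomorphisms $B\to C,\ B'\to C'$ and of pairs $B\to C',\ B'\to C$. The sign of an extension is the product of the two signs, multiplied by $-1$ in the second case.

For pieces this holds because they are connected. For higher blocks, every symmetry $g(i)=\eta i+c$ of $\mathbb Z/4$, with $\eta=\pm1$, acts on (3) by
$$
x_i\mapsto x_{g(i)},\quad a_{i,\delta}\mapsto a_{g(i),\eta\delta},\quad b_{l,\delta}\mapsto b_{g(l)\bmod 2,\,\eta\delta},\quad p_\delta\mapsto p_{\eta\delta}.
$$
Exchanging the poles of $B$, exchanging the poles of $B'$, and exchanging the two blocks correspond to $g(i)=2-i$, $g(i)=-i$ and $g(i)=1-i$, respectively. Each has $\eta=-1$. So the extensions exist and have the stated signs.

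Conversely, an isomorphism preserves distance from the set of poles. The vertices at distances one, two and three are the $b$'s, the $a$'s and the $x$'s. It therefore induces a symmetry of the 12-cycle that preserves the set of $x$'s, and so acts on (3) as some $g$ does. In particular, it preserves the partition into $\{x_0,x_2\}$ and $\{x_1,x_3\}$. After the new vertices are deleted, each old block is the union of the components containing its poles. This proves $(\ast)$.

Call a block *chiral* if it has no automorphism of sign $-1$. All pieces are chiral. By $(\ast)$, if $B_1,\dots,B_k$ are chiral and pairwise non-isomorphic, then so are
$$
[B_1,B_2],\ \dots,\ [B_1,B_k].\tag{5}
$$

**Step 2: signed distributions.** Choose a piece $Y_i$ in the support of $\mu_i$, and set $w(Y_i)=\mu_i$. For blocks built from these pieces, define
$$
w([B,B'])=\gamma\,\big(w(B)\otimes w(B')-w(B')\otimes w(B)\big),\tag{6}
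$$
where $\gamma=1$ if $B,B'$ are pieces and $\gamma=1/4$ otherwise.

For every such block $B$ of positive height, we can write $w(B)=\nu_B^+-\nu_B^-$. Here $\nu_B^\pm$ is a probability vector, and each string in its support specifies a block that is isomorphic to $B$ with sign $\pm$. At height one this is immediate. At greater heights, expanding (6) gives four product distributions with coefficient $1/4$ and four with coefficient $-1/4$. By $(\ast)$, the sign of each coefficient is the sign of the corresponding isomorphism.

**Step 3: elimination.** Suppose that $B_1,\dots,B_k$ have height $j$, that $k\ge2$, and that the vectors $u_i=L^{\otimes2^j}w(B_i)$ are linearly dependent. The vectors associated with the list (5) are
$$
u_i'=\gamma\,(u_1\otimes u_i-u_i\otimes u_1),\qquad 2\le i\le k.
$$
These are again dependent. If $u_1=0$, they all vanish. Otherwise a nontrivial relation $\sum_i\lambda_iu_i=0$ has $\lambda_i\ne0$ for some $i\ge2$, and it gives $\sum_{i\ge2}\lambda_iu_i'=0$.

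Start from $Y_1,\dots,Y_m$ and apply (5) a total of $m-1$ times. One chiral block $B$ remains. A dependent list of length one consists of the zero vector, so $L^{\otimes N}w(B)=0$. This is (4) with $\nu^\pm=\nu_B^\pm$.

**Step 4: the two graphs.** Let $G^\pm$ be $B$ with a path of length $|W|$ attached at $p_\pm$ and a path of length $|W|+1$ attached at $p_\mp$. By Step 2, $G(F)\cong G^\pm$ on the support of $\nu^\pm$.

Call a path *pendant* if it runs from a vertex of degree at least three, through vertices of degree two, to a leaf. All roots and frame vertices of $G^\pm$ have degree at least three. So the two attached paths are the only pendant paths of length at least $|W|$. An isomorphism $G^+\to G^-$ would therefore restrict to an automorphism of $B$ of sign $-1$, and there is none. $\square$

We now apply this to persistence. Suppose that the pieces in $\mathcal Y$ differ only in edges inside a set $A\subseteq W$. Suppose also that $U\subseteq A$ contains every vertex of $A$ with a neighbor in $W\setminus A$, and contains $r$ if $r\in A$. Define a linear map on the standard basis by
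$$
L_K e_Y=\bigoplus_{\sigma_1,\dots,\sigma_K}e_{(\mathrm{sig}_{\sigma_1}(Y[A]),\,\dots,\,\mathrm{sig}_{\sigma_K}(Y[A]))},\tag{7}
$$
where the direct sum runs over all $K$-tuples of linear orders on $A$.

**Lemma 3.4.** If the conclusion of Theorem 3.3 holds with $L=L_K$, then for every $\mathbb R^K$-valued vertex function $f$, the tuple $\mathrm{Dg}(G(F),f)$ has the same distribution under $F\sim\nu^+$ and $F\sim\nu^-$. In particular, $G^+\equiv_KG^-$.

*Proof.* In each slot, choose $K$ orders on $A$ along which $f_1,\dots,f_K$ are respectively nondecreasing. Applying Lemma 3.2(b) one slot at a time shows that $\mathrm{Dg}(G(F),f)$ is a function of the resulting signatures. Their joint distribution under $\nu^\pm$ is one direct summand of $L_K^{\otimes N}\nu^\pm$. So (4) gives the first claim.

Apply this to $f\circ\pi$, where $\pi$ is a uniform permutation independent of $F$. Conditional on $F$, the distribution of $\mathrm{Dg}(G(F),f\circ\pi)$ depends only on the isomorphism type of $G(F)$. This gives the second claim. $\square$

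### 3.4 Provable Benefits and Limits of Multiple Filtrations

**Theorem 3.5 (Sufficiency).** Let $K\ge1$, and let the features be i.i.d. uniform on $[0,1]^K$.

(a) If $\mathrm{st}(G)\le K$, and $G'$ is any graph for which $O_K(G')$ and $O_K(G)$ have the same distribution, then $G'\cong G$.

(b) For every $n$ and every isomorphism-invariant real function $y$ on the $n$-vertex graphs of star arboricity at most $K$, there is a bounded readout $\psi$ such that $\mathbb E\,\psi(O_K(G))=y(G)$ for all these graphs.

*Proof.* List the $n$ observed feature vectors in a uniformly random order. This labels the vertices by $[n]$ and produces a uniformly relabeled copy $X$ of $G$. The $K$ coordinates induce independent uniform orders $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_K)$ on $[n]$, and these are independent of $X$. From the observation and the listing we can read off $\boldsymbol\sigma$ and all the vectors $d_{\sigma_k}(X)$.

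Let $H$ be a union of $K$ star forests on $[n]$. Multiplying $K$ instances of Lemma 3.1 gives functions $\psi_{\boldsymbol\tau}$, indexed by $K$-tuples of orders, with
$$
\mathbf 1[H\subseteq X]=\sum_{\boldsymbol\tau}\psi_{\boldsymbol\tau}\big(d_{\tau_1}(X),\dots,d_{\tau_K}(X)\big).
$$
Hence $(n!)^K\psi_{\boldsymbol\sigma}(d_{\sigma_1}(X),\dots,d_{\sigma_K}(X))$ has expectation $\rho_H(G):=\Pr(H\subseteq X)$. Averaging over the listing gives a bounded function of $O_K(G)$ with the same expectation. This holds for every $n$-vertex graph $G$.

For (a), the observation reveals $n$, and we may assume $n\ge2$. Taking $H$ to be one edge shows that $G$ and $G'$ have equally many edges. Taking $H=G$ shows that $G'$ contains a copy of $G$. So they are isomorphic.

For (b), order the isomorphism classes with $\mathrm{st}\le K$ by their number of edges. The matrix $(\rho_H(G))$ is triangular with positive diagonal, so $y$ is a linear combination of the functions $\rho_H$. $\square$

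For the converse we also allow filtrations that depend on the graph. A *message-passing feature* is a node embedding computed deterministically from constant initial features, by any number of rounds of neighborhood aggregation and global pooling.

**Theorem 3.6 (Necessity).** Let $K,\Delta$ be positive integers with
$$
K\le\Delta/2-2\ln\Delta-5.
$$
There are non-isomorphic connected graphs $G^+,G^-$, of maximum degree $\Delta$ and girth at least five, with the following properties.

(a) $G^+\equiv_KG^-$.

(b) Let $c(v)$ be any collection of message-passing features, possibly together with eigenvector centrality. Let the $z_v$ be i.i.d., and put $f(v)=\phi(c(v),z_v)\in\mathbb R^K$ for any measurable $\phi$. Then
$$
\big(\{\!\{(c(v),z_v)\}\!\},\ \mathrm{Dg}(G^\pm,f)\big)
$$
has the same distribution for the two graphs.

(c) Adding a vertex adjacent to all others gives two non-isomorphic graphs for which (b) holds even if $c$ also includes closeness and betweenness centrality. These two graphs no longer have maximum degree $\Delta$.

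*Proof.* The hypothesis forces $\Delta\ge25$. Put $t=\lceil2\ln\Delta\rceil+1$, so that $3\le t\le\Delta$ and $K\le\Delta/2-t-3$. Let $q$ tend to infinity through powers of two, with $\Delta$ fixed.

**Step 1: many lifts.** Let $A=[\Delta]\times[q]$, and call the sets $\{i\}\times[q]$ *fibers*. A *lift* joins every two fibers by a perfect matching. There are $(q!)^{\binom\Delta2}$ lifts, and each is $(\Delta-1)$-regular.

To count lifts of girth at least five, choose the matchings one at a time. A cycle of length three or four uses at most one edge of any one matching. It is therefore enough to avoid pairs already joined by a path of length two or three. Each vertex has at most $\Delta^2$ such partners in the other fiber.

The allowed bipartite graph has minimum degree at least $q-\Delta^2\ge q/2$, so it has a perfect matching. A bipartite graph with a perfect matching and minimum degree at least $k$ has at least $k!$ perfect matchings [23]. Thus there are at least $(q-\Delta^2)!$ choices at each step, and at least a fraction $q^{-\Delta^4}$ of all lifts have girth at least five.

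Now take a uniformly random lift and a set of $tq$ vertices, with $n_i\le q$ of them in fiber $i$. The matching between fibers $i$ and $j$ has no edge inside this set with probability at most $(1-n_j/q)^{n_i}\le e^{-n_in_j/q}$. Since $\sum_{i<j}n_in_j\ge t(t-1)q^2/2$, the set is independent with probability at most
$$
e^{-t(t-1)q/2}\le\Delta^{-tq}.
$$
There are at most $(e\Delta/t)^{tq}$ such sets. So an independent set of size $tq$ exists with probability at most $(e/t)^{tq}$, which is $o(q^{-\Delta^4})$.

Consequently, $q^{(\binom\Delta2-o(1))q}$ lifts have girth at least five and independence number at most $tq$.

**Step 2: pieces.** Let $U$ be the first fiber. To each of these lifts attach one fixed complete binary tree with leaf set $U$ and root $r$. Let $\mathcal Y$ be the resulting set of graphs.

Every vertex of $A\setminus U$ has a neighbor in $U$, so these graphs are connected. They are thus pieces, and their maximum degree is $\Delta$. Distinct vertices of $U$ are at distance at least three in the lift and at least two in the tree, so the girth is still at least five.

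The pieces have fewer than $(\Delta+1)q$ vertices. The number $m$ of their isomorphism classes therefore satisfies
$$
m\ge q^{\left(\binom\Delta2-\Delta-1-o(1)\right)q}.\tag{8}
$$

**Step 3: linear dependence.** Put $s=\Delta q$. By Lemma 3.2(a), the map (7) satisfies
$$
\operatorname{rank}L_K\le\Big(s!\,\Delta^s\,s^{2(t+1)q}\Big)^K=q^{(K(\Delta+2t+2)+o(1))q}.\tag{9}
$$
Moreover,
$$
K(\Delta+2t+2)\le\Big(\frac\Delta2-t-3\Big)(\Delta+2t+2)<\frac{\Delta^2}2-2\Delta<\binom\Delta2-\Delta-1.
$$
So (8) and (9) give $m>\operatorname{rank}L_K$ for large $q$. Let $\mu_1,\dots,\mu_m$ be point masses on representatives of the classes. Theorem 3.3 and Lemma 3.4 prove (a).

**Step 4: structural features.** Partition the common vertex set of the graphs $G(F)$ as follows. Each vertex outside the slots is its own cell. Within each slot, the cells are the fibers and the non-leaf levels of the tree.

The number of neighbors that a vertex has in a cell depends only on the two cells concerned, and not on $F$. By induction on the number of rounds, every message-passing feature is constant on cells and independent of $F$. The same holds for eigenvector centrality, since the positive eigenvector of the matrix of these neighbor counts lifts to the Perron vector of $G(F)$.

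Thus $f$ depends on $z$ but not on $F$. Draw $F\sim\nu^\pm$ independently of $z$. Conditional on $z$, the two observations in (b) have the same distribution by Lemma 3.4. Conditional on $F$, the observation is distributed as it is for $G^\pm$. This proves (b).

For (c), the added vertex is the only vertex adjacent to all others, so the new graphs are not isomorphic. It forms one more cell of the partition. The new diagrams are determined by the old ones and by $f$. Indeed, nothing changes before the new vertex enters. From then on the sublevel graph is connected, and it has one additional edge for each old vertex present.

The new graphs have diameter two, so closeness is a function of the degree and the number of vertices. Because $G(F)$ has girth at least five, any two neighbors of $v$ in $G(F)$ are now joined by exactly two shortest paths. One passes through $v$ and the other through the new vertex. The betweenness of $v$ is therefore $\frac12\binom{\deg_{G(F)}v}2$.

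The betweenness values sum to the number of nonadjacent pairs, which fixes the value at the new vertex. All these features are independent of $F$, so the proof of (b) applies. $\square$

Theorem 3.5(a), inequality (2) and Theorem 3.6(a) together give our main result.

**Theorem 3.7.** There is an absolute constant $C$ such that, for all $\Delta\ge2$,
$$
\frac\Delta2-2\ln\Delta-5\ <\ \kappa(\Delta)\ \le\ \frac\Delta2+C\ln\Delta.
$$

The hierarchy of relations $\equiv_K$ therefore never collapses. For every $K\ge2$, some pair of graphs is invisible to $K$ filtrations and is separated by $K+O(\log K)$. The graphs in Theorem 3.6(a) and (b) have no triangles, so those statements also hold for clique complexes.

## 4 Consequences

### 4.1 Graphs of Degree Four

Molecular graphs typically have maximum degree at most four. Already in this class, several filtrations are stronger than one.

**Theorem 4.1.** We have $2\le\kappa(4)\le4$. In particular, there are non-isomorphic connected graphs of maximum degree four with the same multiset of persistence diagrams over all vertex orders.

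*Proof.* A minimal set of edges covering all non-isolated vertices is a star forest, and deleting it lowers the maximum degree. Hence $\mathrm{st}(G)\le4$, and Theorem 3.5 gives the upper bound.

There are $s^{(2-o(1))s}$ labeled 4-regular graphs on $s$ vertices, and almost all are connected [24]. Almost all have independence number at most $0.45s$ [25]. Let $\mathcal Y$ consist of the graphs with both properties, with any one edge subdivided by a root $r$. These pieces have independence number at most $0.45s+2$, and they fall into $m\ge s^{(1-o(1))s}$ isomorphism classes.

Take $A=W$ and $U=\{r\}$, and let $\mu_i$ be uniform on the $i$-th class. Each $\mu_i$ is invariant under relabelings that fix $r$. So its signature distribution for an order $\sigma$ determines, through a fixed relabeling, its signature distribution for every order that has $r$ in the same position. By Lemma 3.2(a), the vectors $L_1\mu_i$ span a space of dimension at most
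$$
(s+1)\,5^{s+1}(s+1)^{2(0.45s+3)}=s^{(0.9+o(1))s}.
$$
This is less than $m$ for large $s$. Theorem 3.3 and Lemma 3.4 give the required pair. $\square$

### 4.2 Subgraph Counts

Tensor condensation also applies to descriptors that do not involve persistence. Let $\mathrm{sub}(H,G)$ count the subgraphs of $G$, not necessarily induced, that are isomorphic to $H$.

**Theorem 4.2.** Let $Y$ be a graph with at least two edges, no isolated vertices and maximum degree $D$. There are non-isomorphic connected graphs $G^+,G^-$, of maximum degree at most $\max\{4,D+1\}$, such that
$$
\mathrm{sub}(H,G^+)=\mathrm{sub}(H,G^-)
$$
for every graph $H$ with no induced copy of $Y$.

Consequently, if a class of graphs is closed under induced subgraphs and does not contain all graphs, then the subgraph counts of its members do not determine all graphs.

*Proof.* Let $V(Y)=A=\{v_1,\dots,v_s\}$. For each $Z\subseteq E(Y)$, form a piece as follows. Take the edges $Z$, a path $r,c_1,\dots,c_s$, the edges $c_iv_i$, and a path of length $i+1$ attached at each $c_i$.

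An isomorphism of pieces fixes $r$. It also fixes each attached path, as the lengths of these pendant paths are distinct. It therefore fixes every $c_i$ and every $v_i$. So the $m=2^{|E(Y)|}\ge4$ pieces are pairwise non-isomorphic. Define
$$
Le_Z=\big(\mathbf 1[J\subseteq Z]\big)_{J\subsetneq E(Y)}.
$$
This map has rank at most $m-1$, so Theorem 3.3 applies to the $m$ point masses.

Fix an injection of $V(H)$ into the common vertex set. Let $J_\ell$ be the set of image edges inside the copy of $A$ in slot $\ell$. For $F=(Z_1,\dots,Z_N)$, the indicator that the injection maps all edges to edges of $G(F)$ is a constant times
$$
\prod_{\ell=1}^N\mathbf 1[J_\ell\subseteq Z_\ell].
$$
No $J_\ell$ equals $E(Y)$, because $H$ has no induced copy of $Y$ and $Y$ has no isolated vertices. The product is therefore either identically zero or a coordinate of $L^{\otimes N}e_F$. By (4), its expectations under $\nu^+$ and $\nu^-$ agree. Summing over injections and dividing by $|\mathrm{Aut}(H)|$ proves the first claim.

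For the second, take a graph outside the class and add two vertices adjacent to all others. The result is an admissible $Y$, and no member of the class contains it as an induced subgraph. $\square$

For example, taking $Y=K_{k+2}$ shows that the counts of all $k$-degenerate subgraphs fail to determine some graph of maximum degree at most $\max\{4,k+2\}$. By contrast, homomorphism counts from 2-degenerate graphs determine every graph [18].

### 4.3 Implications for the Architecture

**Resolution and Tucker rank.** The negative results hold at every image resolution. The positive results can be realized with a $K\times2\times n\times n$ persistence image tensor.

To see this, replace each feature coordinate by its rank in $[n]$, and end infinite bars at $n+1$. The readout in Theorem 3.5 uses only these ranks and the resulting diagrams. Birth and persistence now lie in $[n]$. With unit pixels and positive weights, a persistence image equals $\Gamma S\Gamma^\top$. Here $S$ holds the weighted multiplicities, and
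$$
\Gamma_{ij}=\int_{i-1/2}^{i+1/2}g(x-j)\,dx
$$
for a Gaussian density $g$. For $x_1<\dots<x_n$, the determinant $\det[g(x_i-j)]$ is a positive multiple of a Vandermonde determinant and is positive. Integrating gives $\det\Gamma>0$, so the image determines the diagram.

Only finitely many tensors can occur. A generic rank-one contraction is injective on them, since each difference of two tensors defines a nonzero polynomial in the loading vectors. Thus, in exact arithmetic, a Tucker core of size one suffices, provided that the final readout also receives the multiset of rank vectors.

**Stacking versus joint filtering.** The threshold is a cost of computing each diagram separately. Give vertex $i\in[n]$ the two-parameter value $(i,-i)$. The joint sublevel graphs are the subgraphs induced by intervals, so their Euler characteristics determine the edge counts $e[a,b]$. For $a<b$,
$$
x_{ab}=e[a,b]-e[a+1,b]-e[a,b-1]+e[a+1,b-1].
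$$
One two-parameter filtration therefore determines every graph, whereas stacking one-parameter filtrations requires about $\Delta/2$ of them.

## 5 Conclusion

We have determined, up to an additive $O(\log\Delta)$, how many vertex filtrations are needed to identify all graphs of maximum degree $\Delta$ from the joint distribution of their persistence diagrams and unordered features. Each filtration can test one star forest, and about $\Delta/2$ star forests cover the graph. With fewer filtrations, the distributions become linearly dependent, and tensor condensation turns this dependence into an exact collision.

Our colliding graphs have $2^{m-1}$ slots, where $m$ is itself very large, and we do not know the size of the smallest examples. The second-order term of $\kappa(\Delta)$ and the exact value of $\kappa(4)$ also remain open.
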